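# THE ATTAINABLE ACCURACY AT EVERY EVOLUTIONARY HAAR WAVELET SPECTRUM

Claude

*Autonomous unpublished manuscript*

We determine, at every spectrum and up to absolute constants, how accurately one scale of a stationary Gaussian Haar wavelet process can be estimated from a sample a few times longer than the wavelet. The answer is an explicit formula, valid for any number of scales and any pattern of zeros. Knowing all the other scales would improve it by only a constant factor. For arbitrary time-varying amplitudes, one pointwise adaptive estimator attains this formula with the window length divided by a logarithm, plus a bias from the target scale alone. The corrected wavelet periodogram can be far less accurate: at an inactive scale its error is of order $n^{-1/2}$ where $n^{-4}$ may be possible. For Daubechies wavelets with a fixed number of scales, we obtain the corresponding formula and matching adaptive rates near zeros of the spectrum.

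**1. Introduction.** A locally stationary wavelet (LSW) process, in the sense of Nason, von Sachs and Kroisandt (2000), is a superposition

$$
(1.1)\qquad X_t=\sum_{l\ge1}\sum_{k\in\mathbb Z}w_{lk}\,\psi_l(t-k)\,\xi_{lk},\qquad t=0,\dots,T-1,
$$

of nondecimated wavelets $\psi_l$ with standardized random increments $\xi_{lk}$. The squared amplitudes $S_{lk}=w_{lk}^2$ form its *evolutionary wavelet spectrum*. Much of the appeal of the model is that this spectrum may be sparse, with scales that switch on and off and differ greatly in size.

The usual estimators smooth the wavelet periodogram and correct it by the inverse of a fixed Gram matrix. They differ mainly in the smoother, which may be wavelet thresholding [Nason et al. (2000)], a Haar–Fisz method [Fryzlewicz and Nason (2006), Nason and Stevens (2015)] or a locally selected average [Van Bellegem and von Sachs (2008)].

The last of these papers is our starting point. It treats Gaussian Haar processes whose spectra may jump and vanish, and an earlier version was devoted to sparse spectra [Van Bellegem and von Sachs (2003)]. The authors regularize their estimator with artificial noise because the process need not be invertible. Their bounds depend on global norms of the spectrum, and their simulations suggest that activity at a coarse scale can disturb estimation at a fine one.

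This leaves a basic question. At a given spectrum, how accurately can a given scale be estimated, and how much of the interference between scales is unavoidable? Likelihood theory and asymptotic equivalence for time series [Dahlhaus and Polonik (2006), Golubev, Nussbaum and Zhou (2010), Butucea, Meister and Rohde (2024)] assume a spectral density bounded away from zero. That assumption fails for every wavelet process with finitely many scales. We are not aware of an earlier answer.

For Haar wavelets we answer the question with the formula (2.3) and a finite-sample theorem, Theorem 1. Its lower bound holds for a statistician who knows all the other scales. Its upper bound is attained by a quadratic form whose mean does not involve the other scales at all. The bounds agree up to a constant that is independent of the spectrum, the scale and the sample size.

Section 2 defines the model and the formula. Section 3 gives Theorem 1 and compares it with the corrected periodogram. Section 4 constructs an estimator that adapts to the spectrum and to the window, without regularization or variance estimation. Its bound is optimal at high confidence levels under an explicit condition on the window. Section 5 treats Daubechies wavelets with a fixed number of scales.

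Several ideas are borrowed. Locally best quadratic unbiased estimation goes back to Rao (1971), and our localization in time uses the Born–Jordan kernel [Cohen (1966)]. Our confidence intervals are a quantile version of those of Kuchibhotla, Balakrishnan and Wasserman (2021), related to the median of means. The window is selected as in Lepski (1990) and Goldenshluger and Lepski (2011). Nonstandard rates caused by spectral zeros are known for microstructure noise [Gloter and Jacod (2001), Munk and Schmidt-Hieber (2010)]. Patschkowski and Rohde (2016) study adaptation to small values of a density. The main new tool is Proposition 1, a weighted inequality for the Haar system that is uniform over all spectra. It is proved in Appendix A, and the other proofs are in Appendix B.

**2. Wavelet processes and their accuracy function.**

2.1. *The process.* Scale $l=1$ is the finest, and $d_l=2^{l-1}$. Until Section 5, $\psi_l$ is the Haar wavelet. It equals $2^{-l/2}$ on $[0,d_l)$, equals $-2^{-l/2}$ on $[d_l,2d_l)$ and vanishes elsewhere. The amplitudes in (1.1) are deterministic and arbitrary, subject to $\operatorname{Var}X_t<\infty$. The following assumption holds throughout.

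ASSUMPTION 1. The $\xi_{lk}$ are independent, with mean zero and variance one. For a known $\kappa$, they satisfy $\mathrm E\xi_{lk}^8\le\kappa$ and $\operatorname{Var}(\xi_{lk}^2)\ge1/\kappa$.

Up to a reversal of time, this includes the Gaussian Haar processes of Van Bellegem and von Sachs (2008). Their spectrum at rescaled time $k/T$ differs from $S_{lk}$ by $O(T^{-1})$.

The letters $c,C$ denote positive constants that depend at most on $\kappa$, and $\asymp$ means equality up to such constants. The norm $\|\cdot\|$ is that of $L^2[0,1]$ or $\ell^2$.

The differences $Y_t=X_t-X_{t-1}$ satisfy

$$
(2.1)\qquad Y_t=\sum_l(\eta_{l,t}-2\eta_{l,t-d_l}+\eta_{l,t-2d_l}),\qquad \eta_{lk}=2^{-l/2}w_{lk}\xi_{lk}.
$$

If $S_{lk}=S_l$ for all $k$, their spectral density is $\sum_la_l\phi_l$, where

$$
a_l=2^{-l}S_l,\qquad \phi_l(x)=16\sin^4(\pi d_lx)=6-8\cos(2\pi d_lx)+2\cos(4\pi d_lx).
$$

2.2. *The accuracy function.* A *profile* is a nonzero sequence $S=(S_l)$ of nonnegative numbers with $\sum_la_l<\infty$. It *dominates* the process on an interval if $S_{lk}\le S_l$ whenever the support of $\psi_l(\cdot-k)$ meets that interval.

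DEFINITION 1. For a profile $S$, set

$$
(2.2)\qquad \lambda_p=\sum_{l\le p}16^{l-p}a_l,\qquad \theta_n=\sum_la_l\min\{1,(2^l/n)^4\}.
$$

Let $R_r$ be the sum of the $\lambda_p$ after the $r$ largest have been removed. The *accuracy function* at scale $j$ is

$$
(2.3)\qquad \sigma_j(n;S)=2^j\Bigg\{\sum_{r\ge0}\frac{n2^{-r}}{(\lambda_j+\theta_n+R_r)^2}\Bigg\}^{-1/2}.
$$

The term $\lambda_j$ is interference from scale $j$ and the finer scales, which cannot be avoided. The term $\theta_n$ reflects the limited frequency resolution of $n$ observations. Any of the $\lambda_p$ can be removed from the remaining interference, and each removal halves the effective sample size.

The function $\sigma_j(n;S)$ is nondecreasing in $S$. It is also stable: if $n\ge2$ is a power of two and $S^+$ is obtained by adding $\sigma_j(n;S)$ to $S_j$, then

$$
(2.4)\qquad \sigma_j(n;S^+)\le C\sigma_j(n;S).
$$

EXAMPLE 1. White noise has $S_l=2^{-l}$. Then $\lambda_p\asymp4^{-p}$ and $\sigma_j(n;S)\asymp(2^jn)^{-1/2}$ for $n\ge2^j$. This is the familiar rate.

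EXAMPLE 2. Suppose that only scale $m$ is active and $n\ge2^m$. Then $R_r\asymp16^{-r}a_m$, so

$$
\sigma_m(n;S)\asymp S_mn^{-1/2},\qquad \sigma_j(n;S)\asymp2^{j+5m/2}S_m\,n^{-4}\quad\text{for }j<m.
$$

**3. Estimation on one block.**

3.1. *An information inequality.* For a profile $S$ and $\theta>0$, let $g=\theta+\sum_la_l\phi_l$.

PROPOSITION 1. *For every $S$, $\theta$ and $j$,*

$$
(3.1)\qquad \|\phi_j/g\|^2\asymp\sum_{r\ge0}2^{-r}(\lambda_j+\theta+R_r)^{-2}.
$$

*Moreover, every finite real combination $F=b_0+\sum_lb_l\phi_l$ satisfies*

$$
(3.2)\qquad |b_j|\,\|\phi_j/g\|\le C\|F/g\|.
$$

*The constants are absolute.*

Whittle's information matrix for finitely many $a_l$ has entries $\mathcal I_{lm}=\frac12\int\phi_l\phi_m/g^2$. Inequality (3.2) says that $(\mathcal I^{-1})_{jj}\le C/\mathcal I_{jj}$, however badly conditioned $\mathcal I$ may be. For white noise and $\theta\to0$, it reduces to a consequence of Theorem 2 of Nason et al. (2000).

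3.2. *The block estimator and its properties.* Let $n=2^q\ge2^{j+2}$. Call a real even sequence $h$ *admissible* if $h(\tau)=0$ for $|\tau|\ge n/4$ and

$$
(3.3)\qquad h(0)=0,\qquad h(2^r)=-\tfrac12\,4^{r-j}\,\mathbb I_{r<j}\quad(r\ge0).
$$

Fix a $C^\infty$ probability density $K$ supported in $(1/4,3/4)$, and define

$$
(3.4)\qquad Q_h=2^j\sum_{s,t}H(s,t)Y_sY_t,\qquad H(s,t)=\frac{h(t-s)}n\int_0^1K\Big(\frac{s+v(t-s)}n\Big)dv.
$$

The matrix $H$ vanishes unless $0<s,t<n$. Thus $Q_h$ uses only the block $X_0,\dots,X_{n-1}$.

Finitely many lag windows $h$ will suffice. Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$, and let $\epsilon_p(x)=\mathbb I\{\langle d_px\rangle>1/4\}$. For each sequence of integers $-q<i_1\le\dots\le i_{q-1}\le q$, take the admissible $h$ that minimizes

$$
(3.5)\qquad \Big\|\hat h\cdot\Big(1+\sum_{p<q}16^{i_p-p}\epsilon_p\Big)\Big\|,\qquad \hat h(x)=\sum_\tau h(\tau)\cos(2\pi\tau x).
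$$

The set $\mathcal H_{j,n}$ of these least squares solutions has at most $2^{3q}=n^3$ elements.

THEOREM 1. (a) *Let $n\ge2^{j+2}$ be a power of two. There are probability weights $\pi_k$ on $\{0,\dots,n-1\}$ such that*

$$
\mathrm EQ_h=\sum_k\pi_kS_{jk}
$$

*for every admissible $h$ and every process (1.1). For each profile $S$ there is an $h\in\mathcal H_{j,n}$ such that*

$$
\operatorname{Var}Q_h\le C\sigma_j^2(n;S)
$$

*whenever $S$ dominates the process on the block.*

(b) *Let $T\ge2^j$ and let $S$ be a profile with $\sum_lS_l<\infty$. Let $P_0$ be the law of $(X_0,\dots,X_{T-1})$ for Gaussian increments and $S_{lk}=S_l$. Let $P_\delta$ be the law obtained by adding $\delta_k\ge0$ to $S_{jk}$. Then the Kullback–Leibler divergence satisfies*

$$
\mathrm{KL}(P_\delta,P_0)\le\frac{C}{T\sigma_j^2(T;S)}\sum_k\delta_k^2,
$$

*where the sum is over the $k$ for which the support of $\psi_j(\cdot-k)$ meets the sample.*

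Take $T=n$ and constant $\delta_k$ in (b). No test can then reliably distinguish $S_j$ from $S_j+c\sigma_j(n;S)$, even if all other scales are known. By (a) and (2.4), one estimator has error of order $\sigma_j(n;S)$ at every stationary process dominated by $S^+$. Hence $\sigma_j(n;S)$ is the order of the minimax root mean squared error over the Gaussian members of that class.

3.3. *Comparison with the corrected periodogram.* Let $\Psi_l=|\hat\psi_l|^2$ and $A=(\int\Psi_l\Psi_m)_{l,m\le J}$. The corrected periodogram at scale $j\le J$ and time $k$ is

$$
\sum_{l\le J}(A^{-1})_{jl}\Big\{\sum_tX_t\psi_l(t-k)\Big\}^2.
$$

PROPOSITION 2. *Consider a nonzero stationary Gaussian process (1.1) with no active scale beyond $J$. Let $v_n$ be the variance of the average of the corrected periodogram over $n$ consecutive times. Then $nv_n$ has a positive limit, which is at least $c2^jS_j^2$.*

In Example 2, the periodogram therefore loses a factor of order at least $2^m$ in variance at the active scale. At each finer scale, its standard deviation is of order $n^{-1/2}$ instead of $n^{-4}$.

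**4. Pointwise adaptive estimation.** The lag window in Theorem 1 depends on the profile. We now select both the lag window and the block length from the data.

4.1. *The estimation procedure.* Let $\rho=\rho(\kappa)\in(0,1/2]$ be the constant of Lemma B.1. For $\alpha\in(0,1)$, set

$$
(4.1)\qquad L=\lceil8\rho^{-1}\log(3T^6/\alpha)\rceil,\qquad r_0=\lceil\rho L/2\rceil.
$$

Consider the powers of two $n$ with $2^{j+2}\le n\le T/(3L)$. For each time $k$, fix nested intervals $\mathcal R_n(k)\subset\{0,\dots,T-1\}$ of $3Ln$ points that contain $k$. They need not be centered at $k$.

Divide $\mathcal R_n(k)$ into blocks of length $n$ and keep every third block. The differences $Y_t$ formed within the $L$ retained blocks turn out to be exactly independent across blocks, even if infinitely many scales are active. For $h\in\mathcal H_{j,n}$, compute $Q_h$ on each retained block. From the ordered values, form the interval

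$$
I_{n,h}=[Q_{(r_0)},Q_{(L+1-r_0)}].
$$

Let $m_n$ and $\ell_n$ be the midpoint and length of the shortest $I_{n,h}$. The estimator is $\hat S_{jk}=m_{\hat n}$, where $\hat n$ minimizes

$$
D_n+\ell_n,\qquad D_n=\max_{n'\le n}\big(|m_n-m_{n'}|-\ell_{n'}\big)_+.
$$

4.2. *Properties of the estimator.* Let $b_n=\max_{k'\in\mathcal R_n(k)}|S_{jk'}-S_{jk}|$.

THEOREM 2. *For every process (1.1), the following hold with probability at least $1-\alpha$, simultaneously for all $j,k,n$ as above. Every interval $I_{n,h}$ is within distance $b_n$ of $S_{jk}$. Moreover,*

$$
(4.2)\qquad |\hat S_{jk}-S_{jk}|\le C\{b_n+\sigma_j(n;S)\}
$$

*for every profile $S$ that dominates the process on $\mathcal R_n(k)$.*

The bias involves only scale $j$, and only on the window. The other scales may vary arbitrarily in time. Rejecting the hypothesis that scale $j$ is inactive on $\mathcal R_n(k)$ when some $I_{n,h}$ excludes zero gives a test of simultaneous level $\alpha$.

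REMARK 1. The assumptions of Van Bellegem and von Sachs (2008) bound the local spectral density, and so give $S_{lk}=O(2^{-l})$. By Example 1, with $\alpha=1/T$, the stochastic term in (4.2) is then $O(\{2^{-j}\log T/|\mathcal R_n(k)|\}^{1/2})$. Their Theorem 2 gives a moment bound of order $T^{-1/2}\log T$ for windows of length proportional to $T$. In their simulated example, only the fourth scale is active on $(0.575,0.75)$. At a fixed point of that interval, (4.2) bounds the error at the finest scale by $O((\log T/T)^4)$.

4.3. *Optimality.* The window in (4.2) has $3Ln$ points, whereas the accuracy function is evaluated at $n$. The next result shows that this loss is in general necessary.

THEOREM 3. *Let $\alpha\le1/T$, and let $j,k,n$ be as in Theorem 2. Let $S$ be a profile with $\sum_lS_l<\infty$ and $\theta_n\le\lambda_j$, and write $\sigma=\sigma_j(n;S)$. Define $P_0$ and $P_\delta$ as in Theorem 1(b), with $\delta=2c\sigma$ on $\mathcal R_n(k)$ and $\delta=0$ elsewhere. For suitable $c$ and $C$, every estimator $\tilde S$ satisfies*

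$$
\max_{P\in\{P_0,P_\delta\}}P(|\tilde S-S_{jk}|\ge c\sigma)>\alpha,
$$

*whereas $P(|\hat S_{jk}-S_{jk}|>C\sigma)\le\alpha$ under both laws.*

REMARK 2. If some scale $l\le j$ is active, the condition $\theta_n\le\lambda_j$ holds for all large $n$. Without it, we do not claim that (4.2) is optimal up to constants. However, (2.3) always gives $\sigma_j(n;S)\le(3L)^{9/2}\sigma_j(3Ln;S)$. By Theorem 1(b), for a stationary Gaussian process the bound is therefore within a factor $CL^{9/2}$ of the best accuracy attainable from the window.

**5. Daubechies wavelets.** Now let $\psi_l$ be the discrete Daubechies wavelets with $N$ vanishing moments, of any phase. Suppose that only the scales $l\le J$ occur, with $J$ known. In this section constants may depend on $N$ and $J$. For $j\le J$, put $V=\sum_{l\le J}S_l$ and replace (2.3) by

$$
(5.1)\qquad \sigma_j(n;S)=n^{-1/2}\,V^{1/(8N)}\,(S_1+\dots+S_j+Vn^{-4N})^{1-1/(8N)}.
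$$

THEOREM 4. *With (5.1), Theorem 1(b) holds. For powers of two $n\ge n_0(N,J)$, Theorem 1(a) holds for a family of at most $n$ quadratic forms. Each form has its own signed weights, with $\sum_k\pi_k=1$ and $\sum_k|\pi_k|\le C$. Theorem 2 holds for the procedure that uses these forms and block lengths, with $Cb_n$ in place of $b_n$.*

To express this as a rate, fix $j<J$, a time $k$ and $\beta\in(0,1]$. Let $\mathcal F(\beta,\varepsilon)$ consist of the Gaussian processes with $S_{lk'}=S_l(k'/T)$ for functions $S_l:\mathbb R\to[0,1]$ such that

$$
S_l(k/T)\le\varepsilon\quad\text{and}\quad|S_l(z)-S_l(z')|\le|z-z'|^\beta\qquad\text{for }l\le j.
$$

COROLLARY 1. *Let $\alpha=1/T$ and $\tau=(\log T)/T$. For $\tau^{4N\beta/(4N+\beta)}\le\varepsilon\le1$, set*

$$
\varrho=\big(\varepsilon^{2-1/(4N)}\tau\big)^{\beta/(2\beta+1)}.
$$

*For $T\ge T_0(N,J,\beta,\kappa)$, we have $\Pr(|\hat S_{jk}-S_{jk}|>C\varrho)\le1/T$ throughout $\mathcal F(\beta,\varepsilon)$. Every estimator has error at least $c\varrho$, with probability greater than $1/T$, at some member of $\mathcal F(\beta,\varepsilon)$.*

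The estimator uses neither $\beta$ nor $\varepsilon$. At the smallest $\varepsilon$ the rate is $\tau^{4N\beta/(4N+\beta)}$. For Lipschitz Haar spectra this is $\tau^{4/5}$, compared with $\tau^{1/3}$ at $\varepsilon=1$.

REMARK 3. We have not obtained constants independent of $J$ when $N\ge2$. The procedures have polynomial complexity, but we have not optimized their constants or studied them numerically. The fast rates rely on exact zeros of the filters. For Haar wavelets, Gaussian measurement noise of variance $v$ adds $v2^{-l}$ to the profile, so (2.3) also quantifies its effect.

## APPENDIX A: WEIGHTED PROPERTIES OF THE HAAR SYSTEM

Regard $x$ as uniform on $[0,1]$ and put $y_p=2\langle d_px\rangle$. Then $y_{p+1}=2\min(y_p,1-y_p)$ and $\epsilon_p=\mathbb I\{y_p>1/2\}$. Hence the $\epsilon_p$ are independent fair Bernoulli variables.

If $p$ is the first index at or after $l$ with $\epsilon_p=1$, then

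$$
(\mathrm A.1)\qquad 2^{l-p-1}<y_l\le2^{l-p}.
$$

Since $\phi_l=16\sin^4(\pi y_l/2)\asymp y_l^4$, we obtain, almost everywhere,

$$
(\mathrm A.2)\qquad \phi_l\asymp\sum_{p\ge l}16^{l-p}\epsilon_p,\qquad g\asymp G:=\theta+\sum_p\lambda_p\epsilon_p.
$$

The function $\phi_l^{1/4}$ is bounded by $2$ and has Lipschitz constant $\pi2^l$. Therefore

$$
(\mathrm A.3)\qquad \phi_l(x+u)\le8\phi_l(x)+C\min\{1,(2^lu)^4\}.
$$

Define $\nu_p=\{\mathrm E(\lambda_p+G)^{-2}\}^{1/2}$. Since $G\ge\lambda_p$ when $\epsilon_p=1$,

$$
(\mathrm A.4)\qquad \|\epsilon_p/G\|\le2\nu_p.
$$

LEMMA A.1. (a) $\nu_j^2\asymp\sum_{r\ge0}2^{-r}(\lambda_j+\theta+R_r)^{-2}$.

(b) $\nu_p\le C\,12^{p-l}\nu_l$ *for* $l\le p$.

(c) $\|\phi_j/g\|\le C\nu_j$.

PROOF. (a) Arrange the positive $\lambda_p$ in decreasing order. Condition on the event, of probability $2^{-r-1}$, that the first $r$ corresponding digits vanish and the next equals one. Let $\lambda$ be the weight of that digit, let $Z=G-\theta$ and let $t=\lambda_j+\theta$.

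Then $\lambda\le Z\le R_r$. The conditional mean of $Z$ is at least $R_r/2$, and its conditional fourth central moment is at most $C\lambda^2R_r^2$. Thus $Z<R_r/4$ has conditional probability at most $C\lambda^2/R_r^2$. The conditional mean of $(t+Z)^{-2}$ is therefore at least $(t+R_r)^{-2}$ and at most

$$
(t+R_r/4)^{-2}+\frac{C\lambda^2}{R_r^2(t+\lambda)^2}\le\frac C{(t+R_r)^2}.
$$

Sum over $r$.

(b) The number $\nu_l$ is a decreasing function of $\lambda_l$, with $G$ held fixed. Replacing $l$ by a maximizer of $\lambda_i$ over $l\le i\le p$, we may assume that $\lambda_l$ is this maximum. Let $G'=G-\sum_{l\le i<p}\lambda_i\epsilon_i$ and $B=\mathrm E(\lambda_l+G')^{-2}$. Then $\nu_l^2\ge(p-l+1)^{-2}B$.

Let $i$ be the first index in $[l,p)$ with $\epsilon_i=1$, and let $i=p$ if there is none. This index is independent of $G'$, and each value $i$ has probability at most $2^{l-i}$. By (2.2),

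$$
\lambda_p+G\ge\lambda_i+G'\ge16^{l-i}(\lambda_l+G').
$$

Hence $\nu_p^2\le\sum_{i=l}^p128^{i-l}B\le2(p-l+1)^2128^{p-l}\nu_l^2$. The claim follows because $128<12^2$.

(c) By (A.2), (A.4) and (b), $\|\phi_j/g\|\le C\sum_{p\ge j}(12/16)^{p-j}\nu_j$. $\square$

LEMMA A.2. *Every finite real combination $F=b_0+\sum_lb_l\phi_l$ satisfies $\max_{l\ge1}|b_l|\nu_l\le C\|F/g\|$.*

PROOF. Let $j$ attain the maximum. Fix an even, 1-periodic $C^\infty$ function $\omega$ with $\omega(u)=u^2$ for $|u|\le1/4$ and $\omega(1/2)=1/4$. Its Fourier coefficients $\mu_i$ decrease rapidly. Define

$$
\mathcal DF(x)=\sum_{i\in\mathbb Z}\mu_iF(x+i2^{-j}).
$$

For $l>j$, the function $\phi_l$ has period $2^{-j}$. Applying (A.3) to the scales $l\le j$ gives $g(x+i2^{-j})\le C(1+i^4)\{\lambda_j+g(x)\}$. Therefore

$$
(\mathrm A.5)\qquad \|\mathcal DF/(\lambda_j+G)\|\le C\|F/g\|.
$$

The operator $\mathcal D$ multiplies $\cos(2\pi\tau x)$ by $\omega(\tau2^{-j})$. It annihilates constants and every $\phi_l$ with $l>j$. Also, $\mathcal D\phi_j=-2\cos(\pi y_j)$, and for $l<j$,

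$$
|\mathcal D\phi_l|=2\cdot4^{l-j}|\cos(2\pi y_l)-\cos(\pi y_l)|\le C4^{l-j}y_l^2.
$$

Let $M\ge2$ be an integer, and let $E$ be the event that $\epsilon_p=0$ whenever $|p-j|<M$. On $E$, (A.1) gives $y_j\le1/4$ and, for $l<j$,

$$
y_l^2\le4^{l-j-M}+\sum_{l\le p\le j-M}4^{l-p}\epsilon_p.
$$

Consequently, on $E$,

$$
(\mathrm A.6)\qquad |b_j|\le|\mathcal DF|+C4^{-M}\sum_{l<j}16^{l-j}|b_l|+C\sum_{l\le p\le j-M}4^{p-j}16^{l-p}|b_l|\epsilon_p.
$$

Setting digits to zero decreases $G$. Thus the measure $\mathbb I_E(\lambda_j+G)^{-2}dx$ has mass at least $4^{-M}\nu_j^2$. Normalize it to a probability measure, and denote its $L^2$ norm by $\|\cdot\|_*$. By (A.4), $\|\epsilon_p\|_*\le2^{M+1}\nu_p/\nu_j$. Lemma A.1(b) and the choice of $j$ now give

$$
|b_l|\le C12^{j-l}|b_j|\quad(l<j),\qquad |b_l|\,\|\epsilon_p\|_*\le C2^M12^{p-l}|b_j|\quad(l\le p).
$$

Take norms in (A.6), sum the geometric series and use (A.5). The result is

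$$
|b_j|\le C2^M\nu_j^{-1}\|F/g\|+C2^{-M}|b_j|,
$$

with $C$ independent of $M$. Choose an absolute $M$ with $C2^{-M}\le1/2$. $\square$

PROOF OF PROPOSITION 1. Lemma A.2 with $F=\phi_j$, together with Lemma A.1(c), gives $\|\phi_j/g\|\asymp\nu_j$. Then (3.1) is Lemma A.1(a), and (3.2) is Lemma A.2. $\square$

In particular, when $\theta=\theta_n$,

$$
(\mathrm A.7)\qquad \sigma_j(n;S)\asymp2^jn^{-1/2}\|\phi_j/g\|^{-1}.
$$

PROOF OF (2.4). For $n=2^q$, (2.2) gives

$$
(\mathrm A.8)\qquad \lambda_q\le\theta_n,\qquad \sum_{p\ge q}\lambda_p=\tfrac{16}{15}\theta_n.
$$

Keeping only the term $r=q-1$ in (2.3) shows that $2^{-j}\sigma_j(n;S)\le2(\lambda_j+\theta_n)$. Adding $u$ to $a_j$ increases each of $\lambda_j$, $\theta_n$ and $R_r$ by at most $16u/15$. So passing to $S^+$ multiplies each denominator in (2.3) by at most a constant. $\square$

## APPENDIX B: PROOFS

Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\hat f(x)=\sum_tf(t)\mathrm e(-tx)$, with an integral in place of the sum for functions on $\mathbb R$. Let $\Gamma(f)$ be the Toeplitz matrix with symbol $f$, let $\|\cdot\|_2$ be the Frobenius norm, and let $\preceq$ be the Loewner order. Fix an even $C^\infty$ function $\chi$ with $0\le\chi\le1$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$.

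**B.1. Preliminary results.**

LEMMA B.1. *Let $Q=X'BX$, where $B$ is symmetric and $X$ is a finite vector of linear forms in the increments, with covariance $\Sigma\preceq\Sigma_1$. Then*

$$
\operatorname{Var}Q\le C\operatorname{tr}(B\Sigma_1B\Sigma_1).
$$

*Each of the events $\{Q\ge\mathrm EQ\}$ and $\{Q\le\mathrm EQ\}$ has probability at least some $\rho(\kappa)\in(0,1/2]$. The same holds for $X^*BX$ with complex linear forms and $\Sigma=\mathrm EXX^*$.*

PROOF. Enumerate the increments and write $Q=\xi'M\xi$, with $M$ real and symmetric. In the complex case $M$ is the real part of a Hermitian matrix. In both cases

$$
\|M\|_2^2\le\operatorname{tr}(B\Sigma B\Sigma)\le\operatorname{tr}(B\Sigma B\Sigma_1)\le\operatorname{tr}(B\Sigma_1B\Sigma_1).
$$

The variable $Z=Q-\mathrm EQ$ is the sum of the martingale differences

$$
M_{ii}(\xi_i^2-1)+2\xi_i\sum_{i'<i}M_{ii'}\xi_{i'}.
$$

Assumption 1 gives $\mathrm EZ^2\asymp\|M\|_2^2$. Two applications of Burkholder's inequality give $\mathrm EZ^4\le C\|M\|_2^4$. By Hölder's inequality, $\mathrm E|Z|\ge c(\mathrm EZ^2)^{1/2}$. Finally,

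$$
\tfrac12\mathrm E|Z|=\mathrm EZ_+\le\{\mathrm EZ^2\Pr(Z>0)\}^{1/2},
$$

and likewise for $-Z$. The case $Z=0$ is trivial. $\square$

LEMMA B.2. *Let $\Sigma$ be positive definite, and let $W$ be a matrix with columns indexed by integers. Suppose that a bounded even $f\ge0$ satisfies*

$$
(\mathrm B.1)\qquad (v'Wz)^2\le(v'\Sigma v)\int|\hat z|^2f\qquad\text{for all real }v,z.
$$

*If $\Delta=\operatorname{diag}(\delta_k)$ with $\delta_k\ge0$, then*

$$
\mathrm{KL}\{\mathcal N(0,\Sigma+W\Delta W'),\mathcal N(0,\Sigma)\}\le\tfrac14\|f\|^2\sum_k\delta_k^2.
$$

PROOF. Maximizing over $v$ gives $W'\Sigma^{-1}W\preceq\Gamma(f)$. The divergence equals $\frac12\sum_i\{x_i-\log(1+x_i)\}$, where the $x_i\ge0$ are the eigenvalues of $\Delta^{1/2}W'\Sigma^{-1}W\Delta^{1/2}$. It is at most

$$
\tfrac14\sum_ix_i^2\le\tfrac14\sum_{k,k'}\delta_k\delta_{k'}\Gamma(f)_{kk'}^2.
$$

Use $2\delta_k\delta_{k'}\le\delta_k^2+\delta_{k'}^2$ and Parseval's identity. $\square$

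We also use the standard fact that any test between two laws has one of its two error probabilities at least $\frac14\exp(-\mathrm{KL})$ [Tsybakov (2009), Theorem 2.2].

**B.2. Proof of Theorem 1(a).**

*Expectation.* Let $\Phi(t)=\int_{-\infty}^{t/n}K$. Then $H(s,s)=0$, and for $s\ne t$,

$$
H(s,t)=h(t-s)\frac{\Phi(t)-\Phi(s)}{t-s}.
$$

By (2.1), with $d=d_l$, the coefficient of $2^{-l}S_{lk}$ in $\mathrm E(Y'HY)$ is

$$
\begin{aligned}
&2H(k,k+2d)-4H(k,k+d)-4H(k+d,k+2d)\\
&\qquad=\{2h(2d)-8h(d)\}\frac{\Phi(k+2d)-\Phi(k)}{2d}.
\end{aligned}
$$

By (3.3), the factor in braces is $\mathbb I_{l=j}$. Thus $\pi_k=2^{-j}\{\Phi(k+2^j)-\Phi(k)\}$. These weights are nonnegative, sum to one and vanish outside the block.

*Variance.* Take $\theta=\theta_n$ in $g$. By (A.3),

$$
(\mathrm B.2)\qquad g(x+u)\le C(1+n|u|)^4g(x).
$$

The covariance of $(Y_1,\dots,Y_{n-1})$ is at most $\Gamma(g)$. Put $\hat H(x,y)=\sum_{s,t}H(s,t)\mathrm e(sx-ty)$. Lemma B.1 gives

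$$
\operatorname{Var}Q_h\le C4^j\iint|\hat H(x,y)|^2g(x)g(y)\,dx\,dy.
$$

Poisson summation in $s$, with $t-s$ fixed, yields

$$
\hat H(y-\zeta,y)=\int_0^1\sum_{i\in\mathbb Z}\hat K\big(n(\zeta+i)\big)\,\hat h\big(y-v(\zeta+i)\big)\,dv.
$$

By (B.2) and periodicity,

$$
\{g(y-\zeta)g(y)\}^{1/2}\le C(1+n|\zeta+i|)^4g\big(y-v(\zeta+i)\big).
$$

Apply Minkowski's inequality to the sum over $i$ and the integral over $v$, and integrate first in $y$. Since $\hat K$ decreases rapidly,

$$
\begin{aligned}
(\mathrm B.3)\qquad(\operatorname{Var}Q_h)^{1/2}&\le C2^j\|\hat hg\|\sum_i\Big\{\int_{i-1/2}^{i+1/2}|\hat K(n\zeta)|^2(1+n|\zeta|)^8d\zeta\Big\}^{1/2}\\
&\le C2^jn^{-1/2}\|\hat hg\|.
\end{aligned}
$$

*A good admissible window.* By (3.2), the distance from $\phi_j/g$ to the closed span of $1/g$ and the $\phi_l/g$, $l\ne j$, is at least $c\|\phi_j/g\|$. Take the component of $\phi_j/g$ orthogonal to that span, divide it by its squared norm, and then divide by $g$. We obtain a real even $\hat h_0\in L^2$ with

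$$
\int\hat h_0=0,\qquad\int\hat h_0\phi_l=\mathbb I_{l=j},\qquad\|\hat h_0g\|\le C/\|\phi_j/g\|.
$$

Its Fourier coefficients satisfy $h_0(0)=0$ and $2h_0(2^l)-8h_0(2^{l-1})=\mathbb I_{l=j}$. They tend to zero, which forces $h_0(2^r)=0$ for $r\ge j$. Backward recursion then gives (3.3).

The sequence $h(\tau)=h_0(\tau)\chi(4\tau/n)$ is admissible because $2^{j-1}\le n/8$. Moreover, $\hat h(x)=\int\hat h_0(x-4u/n)\hat\chi(u)\,du$. By (B.2), $\|\hat hg\|\le C\|\hat h_0g\|\le C/\|\phi_j/g\|$.

*Reduction to $\mathcal H_{j,n}$.* For $p<q$, let

$$
i_p=p+\big\lfloor\log_{16}\max(\lambda_p/\theta_n,16^{-q})\big\rfloor.
$$

Since $\lambda_{p+1}\ge\lambda_p/16$ and $\lambda_q\le\theta_n$, this sequence is nondecreasing and lies in $(-q,q]$. By (A.2) and (A.8), the corresponding weight in (3.5) is comparable to $g/\theta_n$. Its minimizer therefore also satisfies $\|\hat hg\|\le C/\|\phi_j/g\|$. Now use (B.3) and (A.7). $\square$

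**B.3. Proof of Theorem 1(b).** Take $\theta=\theta_T$ in $g$, and let $\Sigma$ be the covariance under $P_0$. Extend $v\in\mathbb R^T$ by zero and put $u_t=\sum_{s\ge t}v_s$. Then $u_t=0$ for $t\ge T$, and $u_t=u_0$ for $t\le0$. Write $\nabla_lu(k)=u_k-2u_{k+d_l}+u_{k+2d_l}$. Summation by parts gives

$$
\sum_tv_t\psi_l(t-k)=2^{-l/2}\nabla_lu(k),\qquad v'\Sigma v=\sum_la_l\|\nabla_lu\|^2.
$$

Let $\tilde u_t=u_t\chi(t/(2T))$. In the identity $u_t=\sum_{i\ge0}(i+1)\nabla_lu(t+id_l)$, only $i<3T/d_l$ contribute when $t\ge-2T$. Hence $\|\tilde u\|\le(1+3T/d_l)^2\|\nabla_lu\|$, which implies

$$
(\mathrm B.4)\qquad\min\{1,(2^l/T)^4\}\|\tilde u\|^2\le C\|\nabla_lu\|^2.
$$

The difference $u-\tilde u$ equals $u_0\{1-\chi(t/(2T))\}\mathbb I_{t<0}$, and $Tu_0^2\le\|\tilde u\|^2$. For $d_l\le T$, Taylor's formula therefore gives

$$
\|\nabla_l(u-\tilde u)\|^2\le C(d_l/T)^4\|\tilde u\|^2.
$$

For $d_l>T$, use $\|\nabla_l\tilde u\|\le4\|\tilde u\|$. In both cases (B.4) gives $\|\nabla_l\tilde u\|\le C\|\nabla_lu\|$. Thus

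$$
\int|\hat{\tilde u}|^2g=\theta_T\|\tilde u\|^2+\sum_la_l\|\nabla_l\tilde u\|^2\le C\,v'\Sigma v.
$$

In particular, $\Sigma$ is positive definite.

Let $W$ have columns $\psi_j(\cdot-k)$, $-2^j<k<T$, restricted to the sample. For these $k$ we have $\nabla_ju(k)=\nabla_j\tilde u(k)$. Parseval's identity and the Cauchy–Schwarz inequality give

$$
(v'Wz)^2\le2^{-j}\int|\hat{\tilde u}|^2g\int|\hat z|^2\phi_j/g.
$$

This yields (B.1) with $f=C2^{-j}\phi_j/g$. Lemma B.2 and (A.7) complete the proof. $\square$

**B.4. Proof of Proposition 2.** Put $U=\sum_l(A^{-1})_{jl}\Psi_l$ and $f=\sum_lS_l\Psi_l$. The Gaussian fourth moment formula and Parseval's identity give $nv_n\to2\|Uf\|^2$. The limit is positive because $U$ and $f$ are nonzero trigonometric polynomials.

We have $\int U\Psi_j=1$ and $\|U\|^2=(A^{-1})_{jj}$. Also,

$$
\Psi_l=\frac{2^{-l}\phi_l}{4\sin^2(\pi x)},\qquad\sum_l4^{-l}\phi_l=4\sin^2(\pi x).
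$$

Apply (3.2) with $a_l=4^{-l}$ and let $\theta\to0$. This gives $(A^{-1})_{jj}\|\Psi_j\|\le C\|U\|$. Since $\Psi_j\ge c2^j$ on $[2^{-j-1},2^{-j}]$, it follows that $\|U\|\le C2^{-j/2}$.

On $|x|\le1/2$ we have $\Psi_j\le2^{-j}x^{-2}$. Splitting $\int U\Psi_j$ at $|x|=M2^{-j}$ gives

$$
1\le(2M2^{-j})^{1/2}\|U\Psi_j\|+CM^{-3/2}.
$$

For a large absolute $M$, we obtain $\|U\Psi_j\|^2\ge c2^j$. Finally, $f\ge S_j\Psi_j$. $\square$

**B.5. Proof of Theorem 2.**

*Independence.* By (2.1), $Y_s$ and $Y_t$ with $s\ne t$ share an increment only if $|t-s|$ is a power of two. Points in different retained blocks are at distance $3ni+u$, with $i\ge1$ and $|u|<n$. A power of two of this size is a multiple of $n$. This forces $u=0$, which is impossible because $3ni$ is divisible by three. The $L$ block statistics $Q_1,\dots,Q_L$ are therefore independent.

*The intervals.* Fix $j,k,n,h$. By Theorem 1(a), $|\mathrm EQ_i-S_{jk}|\le b_n$. By Lemma B.1 and the binomial Chernoff bound, at least $r_0$ indices satisfy $Q_i\le\mathrm EQ_i$, except with probability $e^{-\rho L/8}$. The same holds for the reverse inequality. On these events,

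$$
Q_{(r_0)}\le S_{jk}+b_n,\qquad Q_{(L+1-r_0)}\ge S_{jk}-b_n.
$$

Let $s_h^2=\max_i\operatorname{Var}Q_i$. Each event $|Q_i-\mathrm EQ_i|>(8/\rho)^{1/2}s_h$ has probability at most $\rho/8$. Fewer than $r_0$ of them occur, except with probability $(e/4)^{\rho L/2}\le e^{-\rho L/8}$. In that case $I_{n,h}$ has length at most $2b_n+Cs_h$.

There are at most $T^6$ choices of $(j,k,n,h)$. By (4.1), all these conclusions hold together with probability at least $1-\alpha$. Theorem 1(a) then gives, for every dominating profile,

$$
|m_n-S_{jk}|\le b_n+\ell_n,\qquad\ell_n\le2b_n+C\sigma_j(n;S).
$$

*The selection.* Since $b_n$ is nondecreasing, $D_n\le2b_n+\ell_n$. If $\hat n\ge n$, then

$$
|m_{\hat n}-m_n|\le D_{\hat n}+\ell_n\le D_n+2\ell_n.
$$

If $\hat n<n$, then

$$
|m_{\hat n}-S_{jk}|\le b_n+\ell_{\hat n}\le b_n+D_n+\ell_n.
$$

In both cases $|\hat S_{jk}-S_{jk}|\le3b_n+4\ell_n$, which proves (4.2). $\square$

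**B.6. Proof of Theorem 3.** The condition $\theta_n\le\lambda_j$ and (2.3) give $n\sigma^2\le4T\sigma_j^2(T;S)$. By Theorem 1(b), $\mathrm{KL}(P_\delta,P_0)\le Cc^2L$. Since $\alpha\le1/T$, we have $L\le C\log(1/\alpha)$. For small $c\le1/2$, every test therefore has an error probability of at least $\alpha^{1/2}/4$. This exceeds $\alpha$, because $T\ge3Ln>16$. The two values of $S_{jk}$ differ by $2c\sigma$, which proves the first assertion.

Under both laws, $b_n=0$ and the process is dominated by $S^+$. The second assertion follows from Theorem 2 and (2.4). $\square$

**B.7. Proof of Theorem 4.** The squared low-pass response is $u(x)=\cos^{2N}(\pi x)P(\sin^2\pi x)$, where $P$ is positive on $[0,1]$ [Daubechies (1992), Chapter 6]. Hence, for $l\le J$,

$$
(\mathrm B.5)\qquad\Psi_l(x)=2^lu(d_lx+\tfrac12)\prod_{i<l}u(d_ix)\asymp\frac{\sin^{4N}(\pi d_lx)}{\sin^{2N}(\pi x)}.
$$

At $x=2^{-i}$, this function is positive if $l\le i$, and has a zero of order $4N$ if $l>i$. Write $f=\sum_lS_l\Psi_l$, $s=S_1+\dots+S_j$ and $s_n=s+Vn^{-4N}$.

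*Lower bound.* By (B.5), $f\ge cV\sin^{4N}(\pi d_Jx)$. Thus $f\ge cVT^{-4N}$ outside a set of measure $1/(2T)$. For $v\in\mathbb R^T$ we have $|\hat v|^2\le T\|v\|^2$, so that set carries at most half of $\int|\hat v|^2$. Therefore

$$
v'\Sigma v\ge c\int|\hat v|^2f_T,\qquad f_T=f+VT^{-4N}.
$$

By the Cauchy–Schwarz inequality, (B.1) holds with the symbol $C\Psi_j/f_T$. Since $\Psi_j\le C$ and $\Psi_j\le C\Psi_l$ for $l\le j$,

$$
\|\Psi_j/f_T\|^2\le C\int\{s_T+V\sin^{4N}(\pi d_Jx)\}^{-2}dx\le Cs_T^{-2}(s_T/V)^{1/(4N)}.
$$

The right-hand side is $C/\{T\sigma_j^2(T;S)\}$, so Lemma B.2 gives the claim.

*The quadratic forms.* Let $m\ge m_0$ be powers of two. Put $m_i=m$ for $i\le j$, and $m_i=m_0$ for $j<i\le J$. Let $\gamma_i(t)$ be $\chi(t/m_i)\mathrm e(t2^{-i})$, normalized in $\ell^2$. Poisson summation gives

$$
(\mathrm B.6)\qquad|\hat\gamma_i(x)|^2\le Cm_i(1+m_i\langle x-2^{-i}\rangle)^{-8N-2}.
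$$

Set $Z_i=|\gamma_i*X|^2$ and $r_{il}=|\gamma_i*\psi_l|^2$. Then $\mathrm EZ_i=\sum_lr_{il}*S_{l\cdot}$.

The sums $\bar r_{il}=\sum_tr_{il}(t)=\int|\hat\gamma_i|^2\Psi_l$ are bounded. By (B.5) and (B.6), they are at most $Cm_i^{-4N}$ for $l>i$. They tend to $\Psi_l(2^{-i})$ as $m_i\to\infty$, and this limit matrix is triangular with positive diagonal. Fix $m_0$ so large that $\det\bar r\ge c$ for all $m\ge m_0$.

Regard $r=(r_{il})$ as a matrix over the commutative ring of finitely supported sequences under convolution. Let $B_i$ be the cofactor of its entry $(i,j)$. Then

$$
\sum_iB_i*r_{il}=\mathbb I_{l=j}\det r.
$$

Define

$$
Q_m=\frac2{n\det\bar r}\sum_{n/4\le t<3n/4}\ \sum_i(B_i*Z_i)(t).
$$

The sequence $\det r$ has sum $\det\bar r$ and bounded $\ell^1$ norm. Hence $\mathrm EQ_m=\sum_k\pi_kS_{jk}$, with weights as claimed. All the filters are supported in $[-Cm,Cm]$. If $m\le c_0n$ for a small $c_0$, both the data used and the weights lie in the block. Take $n_0\ge m_0/c_0$ and larger than the support length of $\psi_J$.

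*Variance.* For real weights $z_t$ such that $\sum_tz_tZ_i(t)$ uses only the block, Lemma B.1 and Parseval's identity give

$$
\operatorname{Var}\Big\{\sum_tz_tZ_i(t)\Big\}\le C\|z\|^2\,\big\||\hat\gamma_i|^2f\big\|^2.
$$

The last norm is at most $CV$ for $i>j$. For $i\le j$ we have $f(x)\le C(s+V\langle x-2^{-i}\rangle^{4N})$, so (B.6) bounds it by $Cm^{1/2}(s+Vm^{-4N})$.

Every $B_i$ has bounded $\ell^1$ norm. If $i>j$, each term of the cofactor matches one of the first $j$ rows to a column beyond $j$. In that case the $\ell^1$ norm is at most $Cm^{-4N}$. Young's inequality now gives

$$
(\operatorname{Var}Q_m)^{1/2}\le C(m/n)^{1/2}(s+Vm^{-4N}).
$$

Since $Vn^{-4N}\le s_n\le2V$, some power of two $m\in[m_0,c_0n]$ satisfies $m\asymp(V/s_n)^{1/(4N)}$. For this $m$, the bound is $C\sigma_j(n;S)$.

Finally, the retained blocks are independent because their gaps exceed the wavelet supports. The rest of Appendix B.5 applies with $Cb_n$ in place of $b_n$. $\square$

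**B.8. Proof of Corollary 1.** Put $\zeta=\varrho^{1/\beta}$. The restriction on $\varepsilon$ gives

$$
\varrho\le\varepsilon,\qquad\zeta/\tau=\varepsilon^{2-1/(4N)}\varrho^{-2}\ge\varepsilon^{-1/(4N)}.
$$

Also, $\zeta\to0$ and $\zeta/\tau\to\infty$, uniformly in $\varepsilon$. For large $T$ we can therefore choose an allowed block length $n\asymp\zeta/\tau$.

Its window has length of order $\zeta T$, so $b_n\le C\varrho$. On that window, the process is dominated by the profile equal to $C\varepsilon$ for $l\le j$ and to one for $j<l\le J$. Since $n^{-4N}\le C\varepsilon$, formula (5.1) is at most $Cn^{-1/2}\varepsilon^{1-1/(8N)}\le C\varrho$. Theorem 4 gives the upper bound.

For the lower bound, take $S_j\equiv\varepsilon/2$, $S_J\equiv1$ and all other scales zero. As the alternative, add $2c(\varrho-|z-k/T|^\beta)_+$ to $S_j(z)$, with $c\le1/4$. Both processes belong to $\mathcal F(\beta,\varepsilon)$. By Theorem 4, their divergence is at most

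$$
Cc^2\varrho^2\zeta T\,\varepsilon^{-2+1/(4N)}=Cc^2\log T.
$$

For small $c$, every test between them has an error probability of at least $T^{-1/2}/4>1/T$. Their values of $S_{jk}$ differ by $2c\varrho$. $\square$
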